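\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\newcommand{\cb}{{\mathcal B}}
\newcommand{\cg}{{\mathcal G}}
\newcommand{\ch}{{\mathcal H}}
\newcommand{\ci}{{\mathcal I}}
\newcommand{\cj}{{\mathcal J}}
\newcommand{\cq}{{\mathcal Q}}
\newcommand{\crr}{{\mathcal R}}
\newcommand{\cx}{{\mathcal X}}
\newcommand{\cy}{{\mathcal Y}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\I}{{\mathbb I}}
\newcommand{\N}{{\mathbb N}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\lst}{\leq_{\mathrm{st}}}
\newcommand{\lcx}{\leq_{\mathrm{cx}}}
\newcommand{\licx}{\leq_{\mathrm{icx}}}
\renewcommand{\epsilon}{\varepsilon}

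\title{Finite entropy couplings with given ordered marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\keywords{entropy, copula, convex order, stochastic order, martingale
Schr\"odinger bridge, common information}
\subjclass[2020]{60E15, 60G42, 62H05, 94A17}

\begin{abstract}
We prove that two probability measures on $\R^d$ have a martingale coupling
with finite relative entropy with respect to their product if and only if a
discrete law with finite Shannon entropy lies between them in the convex
order. This is the exact condition for the existence of the martingale
Schr\"odinger bridge. The same criterion holds for the stochastic order and
for the increasing convex order. The least relative entropy and the least
Shannon entropy are comparable, with constants depending only on $d$. For
martingales on the real line they differ by at most three bits, and the
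criterion becomes the convergence of an explicit logarithmic integral. The
largest gap is of logarithmic order in the plane, and of linear order from
dimension four on.
\end{abstract}

\maketitle

\section{Introduction}

Order relations between probability measures can be realized by couplings.
According to {\sc Strassen} \cite{strassen}, two laws $\mu$ and $\nu$ on
$\R^d$ are in stochastic order if and only if they are the marginals of a
pair $(X,Y)$ such that $X\leq Y$ coordinatewise. They are in convex order if
and only if they are the marginals of a martingale, and in increasing convex
order if and only if they are the marginals of a submartingale. A general
account of these orders is given by {\sc Shaked and Shanthikumar}
\cite{shaked}. When only the marginals and the constraint are known, the
maximum entropy principle selects the coupling with the least
Kullback-Leibler divergence from $\mu\otimes\nu$, that is, with the least
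mutual information. This selection is meaningful only if some admissible
coupling has finite divergence, which Strassen's theorem does not guarantee.

For the stochastic order on the real line, the condition is known.
{\sc Butucea, Delmas, Dutfoy and Fischer} \cite{bddf1} proved that a diagonal
section $\delta$ belongs to a copula of finite entropy exactly when
\begin{equation}\label{eq:bddf}
\int_0^1 |\log(t-\delta(t))|\,dt<+\infty ,
\end{equation}
and they computed the optimal copula. For bivariate copulas this is a
statement on ordered couplings, because the minimum and the maximum of the
coordinates have distribution functions $2t-\delta(t)$ and $\delta(t)$. The
same authors treated ordered vectors with given marginals in \cite{bddf2};
see also {\sc Arnold et al.} \cite{arnold}, and {\sc Di Marino and Louet}
\cite{dimarino} for a related condition in optimal transport. The weaker
condition for an absolutely continuous bivariate copula is due to
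{\sc Durante and Jaworski} \cite{durante}. The proofs in \cite{bddf1,bddf2}
rest on a closed formula for the optimizer. No such formula is available for
martingales, or for the stochastic order in dimension $d\geq2$.

The optimal martingale coupling is called the martingale Schr\"odinger
bridge. Its density was described by {\sc Nutz and Wiesel} \cite{nutz} for
$d=1$. {\sc Chen et al.} \cite{chen} studied its computation, and
{\sc Backhoff et al.} \cite{backhoff} extended the theory to all dimensions
and to continuous time. In these works the finiteness of the problem is a
hypothesis, see for instance \cite[Assumption 2.1]{nutz}. A sufficient
condition follows from {\sc Carlier et al.} \cite[proof of Theorem
2.9]{carlier}: the marginals are compactly supported, the pair is
irreducible, and the support of $\mu$ is interior to the convex hull of the
support of $\nu$. To our knowledge no necessary and sufficient condition has
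been given, even for $d=1$.

The purpose of this paper is to give such a condition, for the three orders,
in every dimension and with no regularity assumption. We prove in Theorem
\ref{theo:gen} that {\it an admissible coupling with finite mutual
information exists if and only if a discrete law with finite Shannon entropy
lies between $\mu$ and $\nu$}. More precisely, let $\ci$ be the least mutual
information of an admissible coupling, and $\ch$ the least Shannon entropy of
an intermediate law. Then:
\[
\ci\leq\ch\leq\kappa\,\ci+C_d\log(2+\ci),
\]
with $\kappa=1$ for the stochastic order and $\kappa=\lceil d/2\rceil$ for
the two other orders. For martingales on the real line we obtain
$\ch\leq\ci+3\log2$, and we compute $\ci$ up to an absolute additive constant
by an integral analogous to \eqref{eq:bddf}, see Theorem \ref{theo:spec}. The
gap $\ch-\ci$ is unbounded as soon as $d\geq 2$, and for martingales one
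cannot take $\kappa=1$ when $d\geq4$.

The main step concerns the exact common information of {\sc Kumar et al.}
\cite{kumar}, which is the least entropy of a discrete variable making $X$
and $Y$ conditionally independent. It may be infinite when the mutual
information is finite. {\sc Li and El Gamal} \cite{li1} raised the question
of its finiteness, and bounded it for log-concave densities by a dyadic
decomposition. We bound it for all densities of exponential family type, with
arbitrary marginals, see Proposition \ref{prop:dec}. Our decomposition into
product measures is exact, in contrast with those of {\sc Austin}
\cite{austin} and {\sc Eldan} \cite{eldan}, and it uses no free shared
randomness, in contrast with \cite{li2}. It relies on the shallow cuttings of
{\sc Matou\v{s}ek} \cite{matousek}. Iterating cuttings in order to split a
geometric relation into rectangles is a standard technique of range
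searching, see {\sc Chazelle} \cite{chazelle}. {\sc Chan and Har-Peled}
\cite{chan} used shallow cuttings for a closely related counting problem on
points and half-spaces.

The results are stated in Section \ref{sec:main}. Section \ref{sec:dec}
contains the decomposition into product measures, and Section \ref{sec:min}
collects general facts on the minimization problem. The real line is treated
in Section \ref{sec:spec} and arbitrary dimensions in Section \ref{sec:gen}.
In Section \ref{sec:ex} we apply the results to copulas with a given
regression function and to partially ordered vectors, and we construct the
pairs with a large gap.

\section{Main results}\label{sec:main}

We write $D(\pi|\pi')$ for the Kullback-Leibler divergence. It equals
$\int\log(d\pi/d\pi')\,d\pi$ if $\pi\ll\pi'$ and $+\infty$ otherwise. If
$(X,Y)$ has law $\pi$ and marginals $\mu$ and $\nu$, its mutual information
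is $\I(X;Y)=D(\pi|\mu\otimes\nu)$. For real variables with continuous
distribution functions, this is the opposite of the entropy of their copula.
The Shannon entropy of a variable $Z$ with law $\rho$ is:
\[
H(Z)=H(\rho)=\I(Z;Z)=
\begin{cases}
-\sum_z\rho(\{z\})\log\rho(\{z\})&\text{if $\rho$ is purely atomic,}\\
+\infty&\text{otherwise.}
\end{cases}
\]
We use freely the chain rule, the data processing inequality, and the
convexity and weak lower semi-continuity of $D$ in the pair of its arguments.
We also use that $\I(X;Y)\leq D(\pi|\mu'\otimes\nu')$ for all probability
measures $\mu'$ and $\nu'$. Finally, a variable $N$ with values in
$\N=\{0,1,\ldots\}$ and mean at most $m$ satisfies:
\begin{equation}\label{eq:geom}
H(N)\leq(1+m)\log(1+m)-m\log m\leq1+\log(1+m).
\end{equation}
The symbol $C_d$ stands for a finite constant which depends only on $d$.

Let $\preceq$ be one of the orders $\lst$, $\lcx$, $\licx$ on the laws on
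$\R^d$. They are defined by $\int\varphi\,d\mu\leq\int\varphi\,d\nu$ for all
functions $\varphi$ which are respectively bounded, measurable and
non-decreasing; convex; convex and non-decreasing. For the last two orders,
all the laws are assumed to have a first moment. A pair $(X,Y)$, or its law,
is called \emph{admissible} if a.s., respectively:
\[
X\leq Y,\qquad \E[Y|X]=X,\qquad \E[Y|X]\geq X .
\]
By \cite{strassen}, $\mu\preceq\nu$ holds if and only if $\mu$ and $\nu$ have
an admissible coupling. In this case we set:
\begin{align*}
\ci(\mu,\nu)&=\inf\{\I(X;Y);\ (X,Y)\text{ admissible with marginals }
\mu,\nu\},\\
\ch(\mu,\nu)&=\inf\{H(\rho);\ \mu\preceq\rho\preceq\nu\}.
\end{align*}
The order will be clear from the context.

Let $X$ and $Y$ take values in standard Borel spaces. We say that their joint
law is \emph{log-bilinear of rank $d$} if, with respect to the product of its
marginals, it has a density of the form:
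\begin{equation}\label{eq:bil}
c(x,y)=\exp\big(\alpha(x)+\beta(y)+\theta(x)\cdot\eta(y)\big),
\end{equation}
where $\alpha,\beta$ are real measurable functions and $\theta,\eta$ are
measurable with values in $\R^d$. Examples are the joint law of the parameter
and the observation in a $d$-dimensional exponential family with any prior,
and the entropic optimal transport plans for the quadratic cost on $\R^d$.
The next Proposition is proved in Section \ref{sec:dec} for finite spaces,
which is the only case needed for the theorems. Section \ref{sec:app} extends
the proof to general spaces.

\begin{prop}\label{prop:dec}
Assume that the law of $(X,Y)$ is log-bilinear of rank $d$ and that
$\I(X;Y)<+\infty$. Then, on an extension of the probability space, there is a
discrete variable $W$ such that $X$ and $Y$ are independent given $W$ and:
\[
H(W)\leq\lceil d/2\rceil\,\I(X;Y)+C_d\log\big(2+\I(X;Y)\big).
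\]
\end{prop}

\begin{rem}
A bounded density is not enough. On $\R/\Z$, let $X$ be uniform, and let
$X-Y$ be independent of $X$ and uniform on a closed nowhere dense set of
positive measure. If a discrete $W$ made $X$ and $Y$ conditionally
independent, then $X-Y$ would have a continuous density given each value of
$W$, which is impossible.
\end{rem}

We begin with martingales on the real line, where the answer is explicit. Let
$I=[0,1]$, let $f$ and $g$ be the quantile functions of $\mu$ and $\nu$, and
set for $u\in I$:
\[
F(u)=\int_0^uf(s)\,ds\quad\text{and}\quad G(u)=\int_0^ug(s)\,ds .
\]
These functions are convex and continuous. We have $\mu\lcx\nu$ if and only
if $G\leq F$ and $G(1)=F(1)$, see \cite[Section 3.A]{shaked}. The supporting
line of $F$ with slope $x\in\R$ is
$\lambda_x(v)=xv-\int(x-z)^+\mu(dz)$. We define:
\begin{equation}\label{eq:J}
T(x)=\{v\in I;\ G(v)\leq\lambda_x(v)\}
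\quad\text{and}\quad
\cj(\mu,\nu)=\int_\R\log\frac1{|T(x)|}\,\mu(dx)\in[0,+\infty],
\end{equation}
where $|T(x)|$ is the length of the interval $T(x)$. Thus $|T(x)|$ is the
width of the chord which a tangent to $F$ cuts from the graph of $G$. For
instance, $\cj(\mu,\mu)=H(\mu)$.

\begin{theo}\label{theo:spec}
Let $\mu\lcx\nu$ be laws on $\R$.
\begin{itemize}
\item[a)] If $\cj(\mu,\nu)=+\infty$, then all the martingale couplings of
$\mu$ and $\nu$ have infinite mutual information.
\item[b)] If $\cj(\mu,\nu)<+\infty$, then $\ci(\mu,\nu)$ is finite and is
attained by exactly one martingale coupling.
\end{itemize}
In both cases we have:
\begin{gather}
\cj(\mu,\nu)-4\leq\ci(\mu,\nu)\leq\ch(\mu,\nu)\leq\cj(\mu,\nu)+\log5,
\label{eq:spec1}\\
\ch(\mu,\nu)\leq\ci(\mu,\nu)+3\log2.\label{eq:spec2}
\end{gather}
\end{theo}

Our principal result holds in every dimension. It is proved in Section
\ref{sec:gen}, together with its Corollary.

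\begin{theo}\label{theo:gen}
Let $\preceq$ be one of $\lst$, $\lcx$, $\licx$, and let $\mu\preceq\nu$ be
laws on $\R^d$.
\begin{itemize}
\item[a)] If no law $\rho$ with $H(\rho)<+\infty$ satisfies
$\mu\preceq\rho\preceq\nu$, then all the admissible couplings of $\mu$ and
$\nu$ have infinite mutual information.
\item[b)] If such a law exists, then $\ci(\mu,\nu)$ is finite and is attained
by exactly one admissible coupling.
\end{itemize}
In both cases we have:
\begin{equation}\label{eq:gen}
\ci(\mu,\nu)\leq\ch(\mu,\nu)\leq
\kappa\,\ci(\mu,\nu)+C_d\log\big(2+\ci(\mu,\nu)\big),
\end{equation}
with $\kappa=1$ for $\lst$, and $\kappa=\lceil d/2\rceil$ for $\lcx$ and
$\licx$.
\end{theo}

\begin{cor}\label{cor:ac}
In the same setting, there is an admissible coupling $\pi\ll\mu\otimes\nu$ if
and only if $\mu\preceq\rho\preceq\nu$ for some purely atomic law $\rho$.
\end{cor}

\begin{rem}
For each of the three orders, Section \ref{sec:plane} gives pairs in the
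plane with $\ci$ arbitrarily large and $\ch\geq\ci+\log\ci-3$. Hence
\eqref{eq:gen} is optimal up to the value of $C_d$ for $\lst$ when $d\geq2$,
and for $\lcx$ and $\licx$ when $d=2$. For these last two orders, Section
\ref{sec:high} shows that the best factor $\kappa$ is at least $3/2$ when
$d\geq4$, and at least of order $\sqrt d$ for large $d$. We do not determine
it for $d\geq3$.
\end{rem}

\begin{rem}
The results extend to several marginals $\mu_0\preceq\cdots\preceq\mu_n$. The
divergence of the law of $(X_0,\ldots,X_n)$ from
$\mu_0\otimes\cdots\otimes\mu_n$ is $\sum_i\I((X_0,\ldots,X_{i-1});X_i)$.
This is at least $\sum_i\I(X_{i-1};X_i)$, with equality for Markov chains.
Its minimum over non-decreasing sequences, martingales or submartingales is
therefore $\sum_i\ci(\mu_{i-1},\mu_i)$. It is finite if and only if the
marginals can be interlaced with laws of finite Shannon entropy.
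\end{rem}

\section{Proof of Proposition \ref{prop:dec}}\label{sec:dec}

In this Section $\cx$ and $\cy$ are finite sets and
$\kappa=\lceil d/2\rceil=\lfloor(d+1)/2\rfloor$. The level sets of a density
\eqref{eq:bil} are described by points and hyperplanes of $\R^{d+1}$. We
split them into rectangles with the help of the shallow cutting theorem of
\cite{matousek}. The level of a point with respect to a family of
non-vertical hyperplanes is the number of hyperplanes passing below it.

\begin{theo}[Matou\v{s}ek]\label{theo:mat}
Let $m\geq2$. Consider $n$ non-vertical hyperplanes in general position in
$\R^m$, and let $1\leq r\leq n$ and $0\leq k\leq n$. The points of level at
most $k$ can be covered by at most
$C_m\,r^{\lfloor m/2\rfloor}(1+kr/n)^{\lceil m/2\rceil}$ simplices, possibly
unbounded, such that the interior of each simplex meets at most $n/r$ of the
hyperplanes.
\end{theo}

For $R\subset\cx\times\cy$, $y\in\cy$ and $B\subset\cy$, we set:
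\[
R_y=\{x;\ (x,y)\in R\}\quad\text{and}\quad
\partial_RB=\{x;\ \ind_R(x,\cdot)\text{ is not constant on }B\}.
\]

\begin{lem}\label{lem:part}
There is $A\geq1$, depending only on $d$, with the following property. Let
$R=\{(x,y);\ \alpha(x)+\beta(y)+\theta(x)\cdot\eta(y)\geq0\}$, with $\theta$
and $\eta$ valued in $\R^d$. Let $\mu$ be a probability measure on $\cx$, and
let $\epsilon\in(0,1]$ be such that $\mu(R_y)\leq\epsilon$ for all $y$. Then
$\cy$ has a partition into at most $A\epsilon^{-\kappa}$ sets $B$, each
satisfying $\mu(\partial_RB)\leq\epsilon/4$.
\end{lem}

\begin{proof}
Adding a small positive constant to $\alpha$, we may assume that the function
which defines $R$ never vanishes. Consider in $\R^{d+1}$ the points
$P_y=(\eta(y),\beta(y))$ and the hyperplanes
$h_x=\{(z,t);\ t=-\alpha(x)-\theta(x)\cdot z\}$. No $P_y$ lies on an $h_x$,
and $(x,y)\in R$ if and only if $h_x$ passes below $P_y$.

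Choose $N\geq8/\epsilon$ so large that $n_x=\lceil N\mu(x)\rceil$ is at most
$2N\mu(x)$ for all $x$. Replace $h_x$ by $n_x$ slightly perturbed copies, so
that the resulting $n\in[N,2N]$ hyperplanes are in general position and no
$P_y$ changes side. Every $P_y$ has level at most
$k=\min(n,\lfloor2n\epsilon\rfloor)$. We apply Theorem \ref{theo:mat} with
$r=8/\epsilon$. Since $1+kr/n\leq17$, we get at most $A\epsilon^{-\kappa}$
simplices. Assign each $y$ to a simplex which contains $P_y$, and let $B$ be
one of the resulting classes. If $x\in\partial_RB$, then each copy of $h_x$
strictly separates two points of the simplex, and so meets its interior. This
gives $N\mu(\partial_RB)\leq n/r\leq N\epsilon/4$.
\end{proof}

From now on, $(X,Y)$ has marginals $\mu$ and $\nu$ which charge all the
points of $\cx$ and $\cy$, and has the density $c$ given by \eqref{eq:bil}. A
rectangle is the product of a subset of $\cx$ and a subset of $\cy$.

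\begin{lem}\label{lem:rect}
Let $0<s<t$, and let $\epsilon\in(0,1]$ be such that
$\mu(\{x;\,c(x,y)\geq s\})\leq\epsilon$ for all $y$. The set
$S=\{s\leq c<t\}$ has a partition into rectangles, grouped in families
$(\crr_j,j\in\N)$, such that:
\[
\mathrm{Card}(\crr_j)\leq A^{j+1}\epsilon^{-\kappa}
\quad\text{and}\quad
\sum_{R\in\crr_j}(\mu\otimes\nu)(R)\leq\epsilon2^{-j}.
\]
\end{lem}

\begin{proof}
Lemma \ref{lem:part} applies to the relation
$\tilde R=\{((x,\tau),y);\ c(x,y)\geq\tau\}$ between $\cx\times\{s,t\}$ and
any subset of $\cy$. If $\mu'$ is a probability measure on $\cx$, and
$\tilde\mu'$ is its product with the uniform law on $\{s,t\}$, then
$\mu'(\partial_SB)\leq2\tilde\mu'(\partial_{\tilde R}B)$.

Taking $\mu'=\mu$, we get a partition $\cb_0$ of $\cy$ into at most
$A\epsilon^{-\kappa}$ sets with $\mu(\partial_SB)\leq\epsilon/2$. Suppose
that $\cb_j$ is constructed, and let $B\in\cb_j$. If $\partial_SB$ is empty,
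we keep $B$. Otherwise we apply Lemma \ref{lem:part} on $B$, with
$\mu'=\mu(\,\cdot\,|\partial_SB)$ and with $1$ in place of $\epsilon$. This
splits $B$ into at most $A$ sets $B'$. Since
$\partial_SB'\subset\partial_SB$, they satisfy
$\mu(\partial_SB')\leq\mu(\partial_SB)/2$. We obtain nested partitions such
that:
\[
\mathrm{Card}(\cb_j)\leq A^{j+1}\epsilon^{-\kappa}
\quad\text{and}\quad
\mu(\partial_SB)\leq\epsilon2^{-j-1}\text{ for }B\in\cb_j .
\]

Set $E_B=\{x;\ \{x\}\times B\subset S\}$. Let $\crr_0$ consist of the
rectangles $E_B\times B$ with $B\in\cb_0$. For $j\geq1$, let $\crr_j$ consist
of the rectangles $(E_B\setminus E_{B^*})\times B$, where $B\in\cb_j$ and
$B^*\in\cb_{j-1}$ contains $B$. Empty rectangles are discarded. The bound on
the measures follows from $\mu(E_B)\leq\epsilon$ and from
$E_B\setminus E_{B^*}\subset\partial_SB^*$.

Finally, fix $y$ and let $B_j\in\cb_j$ contain $y$. The sets $E_{B_j}$
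increase with $j$. They are eventually equal to $S_y$, because
$\partial_SB_j$ is eventually empty. Hence every point of $S$ belongs to
exactly one rectangle.
\end{proof}

We now expand the density in base two, as in the sampling method of
{\sc Knuth and Yao} \cite{knuth}. Let $\cq$ be the family of the intervals
$[(2i+1)2^m,(2i+2)2^m)$ with $i\in\N$ and $m\in\Z$. For all $t>0$ we have:
\begin{equation}\label{eq:bin}
t=\sum_{Q\in\cq}|Q|\,\ind_Q(t).
\end{equation}
We say that $Q$ has type $(k,l)\in\Z\times\N$ if $Q\subset[2^k,2^{k+1})$ and
$|Q|=2^{k-l}$. Every $Q$ has one type, and at most $2^l$ intervals have type
$(k,l)$. Since $\sum_xc(x,y)\mu(x)=1$, Markov's inequality gives
$\mu(\{x;\,c(x,y)\geq2^k\})\leq2^{-k^+}$. So Lemma \ref{lem:rect} applies to
$S=\{c\in Q\}$ with $\epsilon=2^{-k^+}$. We denote the resulting families by
$\crr_j^Q$.

Define the law of $(X,Y,W)$ as follows, for $Q\in\cq$, $j\in\N$ and
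$R\in\crr_j^Q$:
\[
\P\big(X=x,\,Y=y,\,W=(Q,j,R)\big)=|Q|\,\ind_R(x,y)\,\mu(x)\nu(y).
\]
By \eqref{eq:bin}, the pair $(X,Y)$ has the required law. Since each $R$ is a
rectangle, $X$ and $Y$ are independent given $W$. It remains to bound $H(W)$.

Let $(K,L)$ be the type of the first component of $W$, and let $J$ be its
second component. Write $\iota=\I(X;Y)$, and let $C$ denote absolute
constants. We have $K=\lfloor\log_2c(X,Y)\rfloor$. Since $t\log t\geq-1/e$,
the negative part of $\log c(X,Y)$ has mean at most $1/e$. Moreover
$\P(L=l|X,Y)\leq2^{K-l}/c(X,Y)\leq2^{-l}$. We deduce that:
\begin{equation}\label{eq:KL}
\E[K^+]\log2\leq\iota+1/e,\qquad\E[K^-]\leq2,\qquad\E[L]\leq2 .
\end{equation}
By \eqref{eq:geom}, this gives $H(K,L)\leq C\log(2+\iota)$.

To control $J$, we use the second bound of Lemma \ref{lem:rect}:
\[
\P(K=k,L=l,J=j)\leq2^l\,2^{k-l}\,2^{-k^+}2^{-j}\leq2^{-j}.
\]
Together with \eqref{eq:geom}, this yields:
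\[
\E[J]\log2\leq H(K,L,J)\leq H(K,L)+1+\log(1+\E[J]).
\]
The variable $J$ is bounded, since $\crr_j^Q$ is empty when
$2^{-j}<\min_{x,y}\mu(x)\nu(y)$. The last display then implies that $\E[J]$
and $H(K,L,J)$ are both at most $C\log(2+\iota)$.

Given $(K,L,J)=(k,l,j)$, the variable $W$ takes at most
$2^lA^{j+1}2^{\kappa k^+}$ values. Using \eqref{eq:KL}, we conclude that:
\begin{align*}
H(W)&\leq H(K,L,J)+\E[L]\log2+(\E[J]+1)\log A+\kappa\,\E[K^+]\log2\\
&\leq\kappa\iota+C_d\log(2+\iota).
\end{align*}
This proves Proposition \ref{prop:dec} for finite spaces.

\section{The minimization problem}\label{sec:min}

The first Lemma is the easy half of both theorems.

\begin{lem}\label{lem:easy}
If $\mu\preceq\nu$, then $\ci(\mu,\nu)\leq\ch(\mu,\nu)$. If $\ci(\mu,\nu)$ is
finite, it is attained by exactly one admissible coupling.
\end{lem}

\begin{proof}
Let $\mu\preceq\rho\preceq\nu$. We glue an admissible coupling of
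$(\mu,\rho)$ and one of $(\rho,\nu)$ into a Markov chain $(X,Z,Y)$. Then
$(X,Y)$ is admissible and $\I(X;Y)\leq H(Z)$.

The admissible couplings form a convex and weakly compact set. For $\lcx$ and
$\licx$, it is closed because $\int\varphi(x)(y-x)\,d\pi$ is continuous in
$\pi$ when the marginals are fixed and $\varphi$ is bounded and continuous.
The map $D(\cdot|\mu\otimes\nu)$ is lower semi-continuous, and strictly
convex where it is finite. The second statement follows.
\end{proof}

The next Lemma allows us to work with approximations of the marginals.

\begin{lem}\label{lem:stab}
Let $X_n\to X$ and $Y_n\to Y$ in $L^1$, and let $\mu_n,\mu,\nu_n,\nu$ be the
respective laws. If $\mu_n\lcx\rho_n\lcx\nu_n$, then
$\ch(\mu,\nu)\leq\liminf_nH(\rho_n)$ for the convex order.
\end{lem}

\begin{proof}
We have $\int(|z|-R)^+\rho_n(dz)\leq\E[(|Y_n|-R)^+]$, so the laws $\rho_n$
are uniformly integrable. Along a subsequence which realizes the lower limit,
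they converge weakly to a law $\rho$, and the integrals of Lipschitz
functions converge too. Every convex function on $\R^d$ is an increasing
limit of Lipschitz convex functions, so that $\mu\lcx\rho\lcx\nu$. Finally
$H(Z)=\I(Z;Z)$ is weakly lower semi-continuous in the law of $Z$.
\end{proof}

On finite spaces, the form of the optimizer is classical.

\begin{lem}\label{lem:gibbs}
Let $\cx$ and $\cy\subset\R^d$ be finite, and let $\pi^0$ be a probability
measure charging all the points of $\cx\times\cy$. Consider the laws $\pi$
with the same marginals as $\pi^0$ and such that
$\sum_yy\,\pi(x,y)=\sum_yy\,\pi^0(x,y)$ for all $x$. The one with the least
mutual information is log-bilinear of rank $d$.
\end{lem}

\begin{proof}
We minimize $\sum\pi\log\pi$ over a compact convex set. The minimizer has no
zero entry. Otherwise the derivative of the functional in the direction of
$\pi^0$ would be $-\infty$. The gradient at the minimizer is therefore a
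linear combination of the gradients of the linear constraints. This reads
$\log\pi(x,y)=\alpha(x)+\beta(y)+\theta(x)\cdot y$, and dividing by the
marginals only changes $\alpha$ and $\beta$.
\end{proof}

\section{Proof of Theorem \ref{theo:spec}}\label{sec:spec}

We call a compact interval of $I$ \emph{good} if the chord of $G$ over this
interval lies below $F$. Subintervals and limits of good intervals are good,
and so are the intervals $T(x)$. For $u\in(0,1)$ we have
$\lambda_{f(u)}(v)=F(u)+f(u)(v-u)$. Therefore:
\begin{equation}\label{eq:Ju}
u\in T(f(u))\quad\text{and}\quad
\cj(\mu,\nu)=\int_0^1\log\frac1{|T(f(u))|}\,du.
\end{equation}

A \emph{tiling} is a finite or countable family of compact intervals of $I$,
called cells, with disjoint interiors and with lengths $p_k>0$ adding up to
one. Its entropy is $H(p)=-\sum_kp_k\log p_k$. Suppose that the cells are
good, and replace $g$ on each cell by its mean. We obtain a.e.\ the quantile
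function of a law $\rho$. Its primitive is the chord of $G$ on each cell and
equals $G$ elsewhere, so it lies between $G$ and $F$. Thus:
\begin{equation}\label{eq:tile}
\mu\lcx\rho\lcx\nu\quad\text{and}\quad H(\rho)\leq H(p).
\end{equation}

\subsection{Construction of an intermediate law}

\begin{lem}\label{lem:cover}
Let $\cg$ be a family of compact intervals of $I$, stable under taking
compact subintervals and under convergence of the endpoints. Let $w:I\to I$
be measurable with $\int_I|\log w|<+\infty$. Assume that a.e.\ $u$ belongs to
a member of $\cg$ of length at least $w(u)$. Then there is a tiling by
members of $\cg$ such that $H(p)\leq\int_I|\log w|+\log5$.
\end{lem}

\begin{proof}
Choose $T_k$ of maximal length among the members of $\cg$ which do not meet
the interiors of $T_1,\ldots,T_{k-1}$. This is possible by compactness. We
stop if no such member has positive length. Set $p_k=|T_k|$.

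Let $T\in\cg$ have positive length. We claim that $T$ is covered by at most
three cells, each meeting its interior. Let $R_k$ be the interior of $T$
deprived of $T_1\cup\cdots\cup T_k$. Suppose that $R_{k-1}$ is a non-empty
open interval. Its closure is a candidate at step $k$, so that
$p_k\geq|R_{k-1}|$. There are thus three cases:
\begin{itemize}
\item $T_k$ does not meet $R_{k-1}$;
\item $T_k$ contains $R_{k-1}$;
\item the interior of $T_k$ contains an endpoint of $R_{k-1}$, and $R_k$ is a
smaller non-empty open interval.
\end{itemize}
In the last case the endpoint cannot belong to an earlier cell, so it is an
endpoint of $T$. This case therefore occurs at most twice. If $R_k$ were
never empty, it would be eventually constant, which contradicts
$\sum_kp_k\leq1$. This proves the claim. Since $w>0$ a.e., it also shows that
$\sum_kp_k=1$.

Call two cells neighbours if they share an endpoint. Let $s_k$ be the length
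of the union of $T_k$, its neighbours and their neighbours. Then
$p_k\leq s_k\leq1$ and $\sum_ks_k\leq5$. By the claim, $w\leq s_k$ a.e.\ on
$T_k$. Jensen's inequality gives:
\[
H(p)=\sum_kp_k\log\frac1{s_k}+\sum_kp_k\log\frac{s_k}{p_k}
\leq\int_I|\log w|+\log5.\qedhere
\]
\end{proof}

\subsection{Lower bound for the mutual information}

We inscribe a polygon between the graphs of $G$ and $F$ by drawing successive
tangents. This greedy construction is classical for nested convex polygons,
see {\sc Aggarwal et al.} \cite{aggarwal}. The point of the next Lemma is
that, under any martingale coupling, $X$ determines the cell of $Y$ up to
three bits.

\begin{lem}\label{lem:polygon}
Let $\mu\lcx\nu$, with $\mu$ finitely supported and $\nu$ atomless. There is
a finite tiling by good intervals such that, for every martingale $(X,Y)$
with marginals $\mu$ and $\nu$:
\[
\cj(\mu,\nu)-1-\log2\leq H(p)\leq\I(X;Y)+3\log2 .
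\]
\end{lem}

\begin{proof}
Here $g$ is strictly increasing, $G$ is strictly convex and $F$ is piecewise
affine. We count $1$ among the finitely many vertices of $F$. Set $v_0=0$.
Given $v_{k-1}<1$, let:
\[
z_k=\min_{u\in(v_{k-1},1]}\frac{F(u)-G(v_{k-1})}{u-v_{k-1}}\cdot
\]
The ratio is monotone on each affine piece of $F$, and non-increasing on the
first one. So the minimum is attained at a vertex $u_k>v_{k-1}$. Let
$\lambda$ be the line with slope $z_k$ through $(v_{k-1},G(v_{k-1}))$. The
strictly concave function $\lambda-G$ vanishes at $v_{k-1}$, is non-negative
at $u_k$ and is non-positive at $1$. It has a second zero $v_k\in[u_k,1]$,
and it is negative outside $[v_{k-1},v_k]$. Hence $\lambda\leq F$ on all of
$I$, so that $\lambda=\lambda_{z_k}$ and $[v_{k-1},v_k]=T(z_k)$.

Each step reaches a new vertex, so $v_m=1$ for some $m$. We have obtained a
tiling by good intervals, with $p_k=v_k-v_{k-1}$. The mean of $g$ on the
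$k$-th cell is $z_k$, and thus $z_1<\cdots<z_m$.

Let $u\in(0,1)$. If $T(f(u))$ contained no $v_k$, the line $\lambda_{f(u)}$
would be strictly below all the chords over the cells, and could not touch
$F$. By \eqref{eq:Ju}, we get $|T(f(u))|\geq\min_k|u-v_k|$. Integrating over
each cell gives:
\[
\cj(\mu,\nu)\leq\sum_kp_k\big(1+\log(2/p_k)\big)=H(p)+1+\log2.
\]

We turn to the second inequality. Write $Y=g(V)$, where $V=\nu((-\infty,Y])$
is uniform on $I$, and let $K$ be the index of the cell containing $V$. Set
$D_k=\E[(z_k-Y)^+]-\E[(z_k-X)^+]$. The equality
$\lambda_{z_k}(v_{k-1})=G(v_{k-1})$ means that
$\E[(z_k-X)^+]=\int_0^{v_{k-1}}(z_k-g)$. Therefore:
\begin{equation}\label{eq:D1}
D_k=\int_{v_{k-1}}^{v_k}(z_k-g)^+=\int_{v_{k-1}}^{v_k}(g-z_k)^+.
\end{equation}
On the other hand, the martingale property gives
$\E[(z_k-X)^+]=\E[(z_k-Y)\ind_{\{X\leq z_k\}}]$, whence:
\begin{equation}\label{eq:D2}
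D_k=\E\big[(Y-z_k)^+\ind_{\{X\leq z_k\}}\big]
+\E\big[(z_k-Y)^+\ind_{\{X>z_k\}}\big].
\end{equation}
Let $p_k^+$ and $p_k^-$ be the lengths of the parts of the $k$-th cell where
$g>z_k$ and $g<z_k$. For $k<m$, we deduce from \eqref{eq:D1} and
\eqref{eq:D2} that:
\[
(g(v_k)-z_k)\,\P(X\leq z_k,K>k)\leq D_k\leq(g(v_k)-z_k)\,p_k^+ .
\]
Since $g(v_k)>z_k$, we get $\P(X\leq z_k,K>k)\leq p_k^+$, which also holds
for $k=m$. In the same way, $\P(X>z_k,K<k)\leq p_k^-$.

Let $M$ be the number of indices $k$ such that $z_k<X$. Summing the last two
bounds over $k$ shows that
\[
N=(K-M-1)^++(M-K)^+
\]
has mean at most one. By \eqref{eq:geom}, $H(N)\leq2\log2$. The index $K$ is
a function of $X$, $N$ and $\ind_{\{K>M\}}$, so that $H(K|X)\leq3\log2$. We
conclude that $\I(X;Y)\geq\I(X;K)\geq H(p)-3\log2$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:spec}}

Assume that $\cj(\mu,\nu)$ is finite. We apply Lemma \ref{lem:cover} to the
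good intervals, with $w(u)=|T(f(u))|$. By \eqref{eq:Ju} and \eqref{eq:tile},
we get $\ch(\mu,\nu)\leq\cj(\mu,\nu)+\log5$.

Now let $(X,Y)$ be any martingale with marginals $\mu$ and $\nu$. Let $X_n$
be the conditional expectations of $X$ along finite $\sigma$-fields
increasing to $\sigma(X)$. Let $Y_n=Y+\xi/n$, where $\xi$ is uniform on
$[-1,1]$ and independent of $(X,Y)$. Then $(X_n,Y_n)$ is a martingale, it
converges to $(X,Y)$ in $L^1$, and $\I(X_n;Y_n)\leq\I(X;Y)$. Lemma
\ref{lem:polygon} applies to its marginals $\mu_n$ and $\nu_n$. With
\eqref{eq:tile} and Lemma \ref{lem:stab}, it yields:
\[
\ch(\mu,\nu)\leq\I(X;Y)+3\log2
\quad\text{and}\quad
\cj(\mu_n,\nu_n)\leq\I(X;Y)+1+4\log2.
\]
The first bound gives \eqref{eq:spec2}.

We use the index $n$ for the objects attached to $(\mu_n,\nu_n)$. The
functions $F_n$ and $G_n$ converge uniformly to $F$ and $G$, and
$f_n(u)\to f(u)$ for a.e.\ $u$. For such $u$, the limit points of the
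endpoints of $T_n(f_n(u))$ belong to $T(f(u))$. Hence
$\limsup_n|T_n(f_n(u))|\leq|T(f(u))|$. By \eqref{eq:Ju} and Fatou's lemma, we
get $\cj(\mu,\nu)\leq\I(X;Y)+1+4\log2\leq\I(X;Y)+4$. Together with Lemma
\ref{lem:easy}, this proves \eqref{eq:spec1}, and then a) and b).

\section{Proof of Theorem \ref{theo:gen}}\label{sec:gen}

Let $(X,Y)$ be admissible, with marginals $\mu$ and $\nu$ and with
$\iota=\I(X;Y)<+\infty$. In view of Lemma \ref{lem:easy}, all the statements
of the Theorem will follow from:
\begin{equation}\label{eq:goal}
\ch(\mu,\nu)\leq\kappa\iota+C_d\log(2+\iota).
\end{equation}

\subsection{The convex and increasing convex orders}

We start with $\lcx$. Let $\xi_n$ be a function of $X$ and $Y_n$ a function
of $Y$, both taking finitely many values, such that $\xi_n\to X$ and
$Y_n\to Y$ in $L^1$. Let $\pi_n^0$ be the mixture of the law of
$(\xi_n,Y_n)$, with weight $1-1/n$, and of the product of its marginals, with
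weight $1/n$. It charges all the points of the product of the two supports.
By convexity and data processing, its mutual information is at most $\iota$.
Under $\pi^0_n$, the conditional mean of the second coordinate is:
\[
m_n(x)=\Big(1-\frac1n\Big)\E[Y_n|\xi_n=x]+\frac1n\E[Y_n].
\]
Since $\E[Y|\xi_n]=\E[X|\xi_n]$, we have
$\E\big|\E[Y_n|\xi_n]-\xi_n\big|\leq\E|Y_n-Y|+\E|X-\xi_n|$. Therefore
$X_n=m_n(\xi_n)$ converges to $X$ in $L^1$.

By Lemma \ref{lem:gibbs}, there is a pair $(\xi',Y')$ with the same marginals
as $(\xi_n,Y_n)$, whose law is log-bilinear of rank $d$, and such that
$\E[Y'|\xi']=m_n(\xi')$ and $\I(\xi';Y')\leq\iota$. Let $W$ be given by
Proposition \ref{prop:dec} for this pair, and set $Z=\E[Y'|W]$. By
conditional independence we also have $Z=\E[Y'|W,\xi']$. It follows that:
\[
\E[Z|\xi']=m_n(\xi')\quad\text{and}\quad\E[Y'|Z]=Z .
\]
By Jensen's inequality, the law $\rho_n$ of $Z$ lies between the laws of
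$X_n$ and $Y_n$ in the convex order. Moreover:
\[
H(\rho_n)\leq H(W)\leq\lceil d/2\rceil\iota+C_d\log(2+\iota).
\]
This bound does not depend on $n$, and Lemma \ref{lem:stab} gives
\eqref{eq:goal}.

For $\licx$, set $X'=\E[Y|X]$. Then $X\leq X'$, and $(X',Y)$ is a martingale
with mutual information at most $\iota$. A law which lies between those of
$X'$ and $Y$ for $\lcx$ lies between $\mu$ and $\nu$ for $\licx$. So
\eqref{eq:goal} follows from the previous case.

\subsection{The stochastic order}

For $1\leq i\leq d$, let $\mu_i$ and $\nu_i$ be the laws of $X_i$ and $Y_i$.
Let $q_i$ be the quantile function of $\gamma_i=(\mu_i+\nu_i)/2$. Take
variables $\xi_i,\xi_i'$ which are uniform on $I$, and independent of each
other and of $(X,Y)$. We set:
\[
U_i=\gamma_i((-\infty,X_i))+\tfrac12\mu_i(\{X_i\})\,\xi_i,
\qquad
V_i=\gamma_i((-\infty,Y_i])-\tfrac12\nu_i(\{Y_i\})\,\xi_i'.
\]
This is the probability integral transform of $\gamma_i$, in which the lower
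part of each jump is given to $X_i$ and the upper part to $Y_i$. The average
of the laws of $U_i$ and $V_i$ is thus uniform on $I$, and both have a
density bounded by $2$. We have a.s.\ $U_i\leq V_i$, $X_i=q_i(U_i)$ and
$Y_i=q_i(V_i)$. The vectors $U$ and $V$ satisfy $\I(U;V)\leq\iota$.

Let $K_i$ be the supremum of the $k\in\N$ such that $U_i$ and $V_i$ belong to
the same dyadic interval $[a2^{-k},(a+1)2^{-k})$. Under the product of the
laws of $U$ and $V$, the event $\{K_i\geq k\}$ has probability at most
$2^{1-k}$, so the mean of $e^{K_i/2}$ is at most $12$. The variational
inequality $\int\varphi\,d\pi\leq D(\pi|\pi')+\log\int e^\varphi\,d\pi'$
gives:
\[
\E[K_i]\leq2\iota+2\log12 .
\]
In particular $K=(K_1,\ldots,K_d)$ is a.s.\ finite, and
$H(K)\leq C_d\log(2+\iota)$ by \eqref{eq:geom}.

Let $M_i$ be the midpoint of the smallest dyadic interval containing $U_i$
and $V_i$, and let $Z_i=q_i(M_i)$. Since $U_i\leq M_i\leq V_i$, we have
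$X\leq Z\leq Y$. Given $K$, the vector $Z$ is a function of $U$ and also a
function of $V$. Therefore:
\[
H(Z)\leq H(K)+H(Z|K)\leq H(K)+\I(U;V|K)\leq\I(U;V)+2H(K).
\]
This is \eqref{eq:goal} with $\kappa=1$, and Theorem \ref{theo:gen} is
proved.

\subsection{Proof of Corollary \ref{cor:ac}}

If $\rho$ is purely atomic, the coupling built in Lemma \ref{lem:easy} is a
countable mixture of products $\mu_z\otimes\nu_z$, with $\mu_z\ll\mu$ and
$\nu_z\ll\nu$. It is therefore absolutely continuous with respect to
$\mu\otimes\nu$.

Conversely, let $(X,Y)$ be admissible with density $c$ with respect to
$\mu\otimes\nu$, and let $N=\lfloor c(X,Y)\rfloor$. Set $X'=X$ for $\lst$,
and $X'=\E[Y|X,N]$ for the two other orders. Fix $n$ with $\P(N=n)>0$. Given
$N=n$, the law of $(X,Y)$ has a bounded density with respect to
$\mu\otimes\nu$, and $X'$ is a function of $X$. So, given $N=n$, the pair
$(X',Y)$ is admissible and has finite mutual information. Theorem
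\ref{theo:gen} provides a purely atomic law $\rho_n$ between its marginals.
Then $\rho=\sum_n\P(N=n)\rho_n$ lies between the law of $X'$ and $\nu$. Since
$(X,X')$ is admissible, we get $\mu\preceq\rho\preceq\nu$.

\section{Examples}\label{sec:ex}

\subsection{Maximum entropy copula with given regression function}

Let $r:I\to I$ be non-decreasing, and set $h(t)=\int_0^t(r(s)-s)\,ds$. We
consider the pairs $(U,V)$ with uniform marginals such that $\E[V|U]=r(U)$.
Let $\mu$ be the law of $r(U)$ and let $\nu$ be uniform on $I$, so that
$F-G=h$. Such pairs exist if and only if $h\geq0$ and $h(1)=0$, which we
assume. Their least mutual information is $\ci(\mu,\nu)$ for the convex
order. Indeed $\I(U;V)\geq\I(r(U);V)$, with equality when $U$ and $V$ are
independent given $r(U)$. We claim that:
\begin{equation}\label{eq:reg}
\frac12\int_I|\log h|-4\leq\ci(\mu,\nu)\leq\frac12\int_I|\log h|+1 .
\end{equation}

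Since $G(v)=v^2/2$, solving a quadratic equation gives
$|T(r(u))|=2\sqrt{(r(u)-u)^2+2h(u)}\geq\sqrt{8h(u)}$. The upper bound then
follows from \eqref{eq:spec1}. Conversely, let $\rho$ be a purely atomic law
between $\mu$ and $\nu$. On the quantile interval $[s,t]$ of an atom, the
integrated quantile function of $\rho$ is affine and lies between $G$ and
$F$. Hence $h(u)\geq(u-s)(t-u)/2$ on $[s,t]$. By integration we get
$\frac12\int_I|\log h|\leq H(\rho)+1+\frac12\log2$, and \eqref{eq:spec2}
gives the lower bound.

Thus a regression function obeys the same criterion \eqref{eq:bddf} as a
diagonal section, with $h(t)$ in place of $t-\delta(t)$. Take for instance
$h(t)=\epsilon\exp(-(t(1-t))^{-a})$, with $a>0$ and with $\epsilon>0$ so
small that $|h''|\leq1/2$. Both marginals have smooth positive densities on
$I$, and the pair is irreducible in the sense of \cite{nutz}. Yet a
martingale coupling with finite mutual information exists if and only if
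$a<1$.

\subsection{Partially ordered random vectors}

Lemma \ref{lem:cover} also extends the criterion of \cite{bddf2} from chains
to any partial order $\prec$ on $\{1,\ldots,n\}$. Let
$\mathbf F_1,\ldots,\mathbf F_n$ be distribution functions on $\R$ with
finite differential entropies, such that $\mathbf F_i\geq\mathbf F_j$ for
$i\prec j$. Consider the vectors with these marginals such that a.s.\
$X_i\leq X_j$ for $i\prec j$. One of them has finite differential entropy if
and only if:
\begin{equation}\label{eq:poset}
\int_\R|\log(\mathbf F_i-\mathbf F_j)|\,d\mathbf F_j<+\infty
\quad\text{for all distinct $i,j$ with }i\prec j.
\end{equation}

If one of these integrals is infinite, then $\I(X_i;X_j)=+\infty$ by
\cite[Theorem 5.4]{bddf2}, so the condition is necessary. Conversely, for
$i\prec j$ we apply Lemma \ref{lem:cover} to the intervals contained in some
$[\mathbf F_j(x),\mathbf F_i(x)]$ with $x\in[-\infty,+\infty]$, and to
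$w=(\mathbf F_i-\mathbf F_j)\circ\mathbf F_j^{-1}$. The common refinement of
the resulting tilings has finite entropy $H(p)$. Choose one of its cells
according to $p$, draw $U_1,\ldots,U_n$ independently and uniformly in this
cell, and set $X_i=\mathbf F_i^{-1}(U_i)$. This vector satisfies the
constraints, and its divergence from the product of its marginals is
$(n-1)H(p)$.

\subsection{A logarithmic gap for $d=2$}\label{sec:plane}

The next two examples use the following observation. Let $\xi$ and $\zeta$
take finitely many values, and let $\eta$ be an injective map into $\R^d$.
Let $\mu$ and $\nu$ be the laws of $\E[\eta(\zeta)|\xi]$ and $\eta(\zeta)$.
Then $\mu\lcx\nu$ and $\ci(\mu,\nu)\leq\I(\xi;\zeta)$. If
$\mu\lcx\rho\lcx\nu$, gluing gives a Markov chain $(\xi',Z,\zeta')$ where
$\xi'$ and $\zeta'$ are distributed as $\xi$ and $\zeta$, where $Z$ has law
$\rho$, and where $\E[\eta(\zeta')|\xi'=x]=\E[\eta(\zeta)|\xi=x]$ for all
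$x$. Consequently:
\begin{equation}\label{eq:same}
\E[\psi(\xi',\zeta')]=\E[\psi(\xi,\zeta)]
\quad\text{whenever}\quad
\psi(x,y)=\alpha(x)+\beta(y)+\theta(x)\cdot\eta(y).
\end{equation}
Since $\mu$ and $\nu$ have the same mean, $\ci$ and $\ch$ are unchanged if
$\lcx$ is replaced by $\licx$.

Let $m\geq1$ and $M=m2^m$. Let $\zeta$ and $K$ be independent, and uniform on
$\{1,\ldots,2^m\}$ and $\{1,\ldots,m\}$. Split $\{1,\ldots,2^m\}$ into $2^K$
consecutive blocks of equal size, said to be of generation $K$. Let
$\xi=\{a,\ldots,b\}$ be the block containing $\zeta$. Each block of
generation $k$ has probability $2^{-k}/m$, and
$\I(\xi;\zeta)=\E[K]\log2\leq m$.

We take $\eta(y)=(M^{-y},M^y)$, which is the usual way of turning orthants
into half-spaces, see \cite[Section 4]{chan}. The function
$\psi=M^{a-y}+M^{y-b}$ is at most $2$ if $a\leq y\leq b$, and at least $M$
otherwise. So \eqref{eq:same} gives $\P(\zeta'\notin\xi')\leq2/M$. For the
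stochastic order, we let instead $\mu$ and $\nu$ be the laws of $(a,-b)$ and
$(\zeta,-\zeta)$. Gluing then gives a Markov chain with $\zeta'\in\xi'$ a.s.,
and the rest of the argument is the same.

Assume that $H(\rho)<+\infty$. Set $p(z)=\rho(\{z\})$, and let $K'$ be the
generation of $\xi'$. By conditional independence, there is a map $v$ such
that $\P(v(Z)\notin\xi')\leq2/M$. Only one block of each generation contains
$v(z)$, so that $\P(Z=z,\,v(z)\in\xi',\,K'=k)\leq2^{-k}/m$. The variable
$S=m\,p(Z)2^{K'}$ is at most $M$, and for $0<s\leq M$ we have:
\[
\P(S>s)\leq\frac2M+\sum_z\ \sum_{k;\ 2^{-k}<mp(z)/s}\frac{2^{-k}}m
\leq\frac2M+\frac2s\leq\frac4s\cdot
\]
It follows that $\log m-H(\rho)+\E[K]\log2=\E[\log S]\leq1+\log4\leq3$. We
have proved that:
\[
\ch(\mu,\nu)\geq\ci(\mu,\nu)+\log m-3
\quad\text{and}\quad\ci(\mu,\nu)\leq m .
\]
By \eqref{eq:gen}, $\ci(\mu,\nu)$ goes to infinity with $m$.

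\subsection{A linear gap for $d\geq4$}\label{sec:high}

We use a grid of points and hyperplanes in the manner of {\sc Elekes}
\cite{elekes}, and we square the incidence equation as in {\sc Erickson}
\cite{erickson}. Let $j\geq1$ and $k=2j-1$. Let $a$, $b$ and $t$ be
independent, with $a$ and $b$ uniform on $\{1,\ldots,n\}^k$ and $t$ uniform
on $\{1,\ldots,n^2\}$. Set $s=t+a\cdot b$, $\xi=(a,t)$ and $\zeta=(b,s)$.
Each value of $\xi$ or of $\zeta$ has probability at most $n^{-k-2}$. Since
$b$ is independent of $\xi$ and $1\leq s\leq2jn^2$, we have
$\I(\xi;\zeta)\leq2\log n+\log(2j)$.

Let $\eta(b,s)$ list the monomials of degree one or two in $(b,s)$, except
$s^2$. Their number is $d=2j^2+3j-1$. The function $\psi=(s-t-a\cdot b)^2$
has the form required in \eqref{eq:same}, so that a.s.\
$\psi(\xi',\zeta')=0$.

Let $z$ be an atom of $\rho$, and let $A_z$ and $B_z$ be the supports of
$\xi'$ and $\zeta'$ given $Z=z$. By conditional independence,
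$s=t+a\cdot b$ for all $(a,t)\in A_z$ and $(b,s)\in B_z$. Hence $a$
determines $t$ on $A_z$, and $b$ determines $s$ on $B_z$. Moreover the
differences of the vectors $a$ are orthogonal to the differences of the
vectors $b$. One of these two sets of vectors therefore lies in an affine
subspace of dimension at most $j-1$, which contains at most $n^{j-1}$ points
of the grid. We deduce that $\rho(\{z\})\leq n^{j-1}n^{-k-2}=n^{-j-2}$. Thus:
\[
\ch(\mu,\nu)\geq(j+2)\log n
\quad\text{and}\quad
\ci(\mu,\nu)\leq2\log n+\log(2j).
\]
Letting $n$ go to infinity, we see that \eqref{eq:gen} requires
$\kappa\geq1+j/2$ for $\lcx$ and $\licx$ as soon as $d\geq2j^2+3j-1$. For
$j=1$, this is $\kappa\geq3/2$ in dimension four.

\section{Appendix - Proposition \ref{prop:dec} for general spaces}
\label{sec:app}

The density \eqref{eq:bil} depends only on $X'=(\alpha(X),\theta(X))$ and
$Y'=(\beta(Y),\eta(Y))$. Hence $(X,X',Y',Y)$ is a Markov chain and
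$\I(X';Y')=\I(X;Y)$. A variable $W$ which is suitable for $(X',Y')$, and is
drawn conditionally on this pair, is suitable for $(X,Y)$. We may thus assume
that $\mu$ and $\nu$ are laws on $\R^{d+1}$ and that $c$ is continuous and
positive. Let $\pi$ be the law of $(X,Y)$, and let $\iota=\I(X;Y)$.

For large $n$, we condition $\mu$ and $\nu$ on the closed ball of radius $n$.
We then take their images $\mu_n$ and $\nu_n$ by a map from this ball into a
finite subset of it. We choose this map so close to the identity that the
points, and the values of $c$ and $c\log c$, move by at most $1/n$. By
dominated convergence:
\[
z_n=\int c\,d(\mu_n\otimes\nu_n)\to1
\quad\text{and}\quad
\int c\log c\,d(\mu_n\otimes\nu_n)\to\iota,
\]
and $\pi_n=z_n^{-1}c\,(\mu_n\otimes\nu_n)$ converges weakly to $\pi$. The law
$\pi_n$ is log-bilinear of rank $d$. Its mutual information is at most
$D(\pi_n|\mu_n\otimes\nu_n)$, which tends to $\iota$. By Section
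\ref{sec:dec}, we can write it as a mixture of product measures:
\[
\pi_n=\sum_{i\geq1}p_i^n\,\mu_i^n\otimes\nu_i^n
\quad\text{with}\quad
\limsup_nH(p^n)\leq\lceil d/2\rceil\iota+C_d\log(2+\iota).
\]

Arrange the weights in non-increasing order. Then $p_i^n\leq1/i$, and so
$\sum_{i>N}p_i^n\leq H(p^n)/\log N$ for $N\geq2$. Along a subsequence, $p^n$
therefore converges in $\ell^1$ to a probability vector $p$. If $p_i>0$, the
bound $p_i^n\,\mu_i^n\otimes\nu_i^n\leq\pi_n$ shows that the sequences
$(\mu_i^n)$ and $(\nu_i^n)$ are tight. Along a further subsequence they
converge weakly to laws $\mu_i$ and $\nu_i$, for all such $i$. We obtain
$\pi=\sum_ip_i\,\mu_i\otimes\nu_i$, and Fatou's lemma gives
$H(p)\leq\limsup_nH(p^n)$. The index of this mixture is the required variable
$W$.

\begin{thebibliography}{99}

\bibitem{aggarwal}
A.~Aggarwal, H.~Booth, J.~O'Rourke, S.~Suri, and C.~K. Yap.
Finding minimal convex nested polygons.
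{\em Inform. and Comput.}, 83:98--110, 1989.

\bibitem{arnold}
S.~Arnold, I.~Molchanov, and J.~F. Ziegel.
Bivariate distributions with ordered marginals.
{\em J. Multivariate Anal.}, 177, 2020. arXiv:1902.04299.

\bibitem{austin}
T.~Austin.
Multi-variate correlation and mixtures of product measures.
{\em Kybernetika}, 56, 2020. arXiv:1809.10272.

\bibitem{backhoff}
J.~Backhoff, M.~Beiglb\"ock, G.~Bifronte, and A.~Ley.
Bridging classical and martingale Schr\"odinger bridges.
arXiv:2604.01299, 2026.

\bibitem{bddf1}
C.~Butucea, J.-F. Delmas, A.~Dutfoy, and R.~Fischer.
Maximum entropy copula with given diagonal section.
{\em J. Multivariate Anal.}, 137:61--81, 2015. arXiv:1312.5219.

\bibitem{bddf2}
C.~Butucea, J.-F. Delmas, A.~Dutfoy, and R.~Fischer.
Maximum entropy distribution of order statistics with given marginals.
{\em Bernoulli}, 24:115--155, 2018. arXiv:1509.02019.

\bibitem{carlier}
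G.~Carlier, H.~Malamut, and M.~Sylvestre.
Weak optimal transport with moment constraints: constraint qualification,
dual attainment and entropic regularization.
arXiv:2511.16211, 2025.

\bibitem{chan}
T.~M. Chan and S.~Har-Peled.
On the number of incidences when avoiding an induced biclique in geometric
settings.
In {\em Proc. SODA}, 2023. arXiv:2112.14829.

\bibitem{chazelle}
B.~Chazelle.
Cutting hyperplanes for divide-and-conquer.
{\em Discrete Comput. Geom.}, 9:145--158, 1993.

\bibitem{chen}
F.~Chen, G.~Conforti, Z.~Ren, and X.~Wang.
Convergence of Sinkhorn's algorithm for entropic martingale optimal transport
problem.
Preprint, 2024.

\bibitem{dimarino}
S.~Di~Marino and J.~Louet.
The entropic regularization of the Monge problem on the real line.
{\em SIAM J. Math. Anal.}, 50:3451--3477, 2018.

\bibitem{durante}
F.~Durante and P.~Jaworski.
Absolutely continuous copulas with given diagonal sections.
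{\em Comm. Statist. Theory Methods}, 37:2924--2942, 2008.

\bibitem{eldan}
R.~Eldan.
Taming correlations through entropy-efficient measure decompositions with
applications to mean-field approximation.
{\em Probab. Theory Related Fields}, 176, 2020. arXiv:1811.11530.

\bibitem{elekes}
G.~Elekes.
Sums versus products in number theory, algebra and Erd\H{o}s geometry.
In {\em Paul Erd\H{o}s and his Mathematics II}, Bolyai Soc. Math. Stud. 11,
2002.

\bibitem{erickson}
J.~Erickson.
New lower bounds for halfspace emptiness.
In {\em Proc. 37th FOCS}, 1996.

\bibitem{knuth}
D.~E. Knuth and A.~C. Yao.
The complexity of nonuniform random number generation.
In {\em Algorithms and Complexity: New Directions and Recent Results}.
Academic Press, 1976.

\bibitem{kumar}
G.~R. Kumar, C.~T. Li, and A.~El~Gamal.
Exact common information.
In {\em Proc. IEEE ISIT}, 2014. arXiv:1402.0062.

\bibitem{li1}
C.~T. Li and A.~El~Gamal.
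Distributed simulation of continuous random variables.
{\em IEEE Trans. Inform. Theory}, 63, 2017. arXiv:1601.05875.

\bibitem{li2}
C.~T. Li and A.~El~Gamal.
Strong functional representation lemma and applications to coding theorems.
{\em IEEE Trans. Inform. Theory}, 64:6967--6978, 2018.

\bibitem{matousek}
J.~Matou\v{s}ek.
Reporting points in halfspaces.
{\em Comput. Geom.}, 2:169--186, 1992.

\bibitem{nutz}
M.~Nutz and J.~Wiesel.
On the martingale Schr\"odinger bridge between two distributions.
arXiv:2401.05209, 2024.

\bibitem{shaked}
M.~Shaked and J.~G. Shanthikumar.
{\em Stochastic Orders}. Springer, 2007.

\bibitem{strassen}
V.~Strassen.
The existence of probability measures with given marginals.
{\em Ann. Math. Statist.}, 36:423--439, 1965.

\end{thebibliography}

\end{document}
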